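# On the number of superset queries needed to learn erasing pattern languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patterns are strings built from constants and variables. Replacing the variables of a pattern by arbitrary words, the empty word included, yields its erasing language.

Lange and Zilles showed that the $k$-variable erasing pattern languages are learnable with extra restricted superset queries, and that polynomially many queries suffice for $k\le 2$. They asked whether a polynomial bound holds for every $k$, at least for constant-free patterns.

This paper answers both parts of the question, for every finite alphabet of size $\sigma\ge 3$. For constant-free patterns of length $n$, the optimal number of queries is $\Theta(n\log n)$, even if the number of variables is unbounded. If constants are allowed, the answer is negative in a strong sense. The $k$-variable languages need $\Theta(n)$ queries as long as $k<\sigma$. From $k=11\sigma+O(1)$ on, the number of queries of every successful learner eventually exceeds every computable function of $n$. Consequences for conservative learning from positive data are derived as well.

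## 1 Introduction

Pattern languages go back to Angluin [2], and their erasing variant to Shinohara [19]. The erasing language of a pattern consists of the words that result when each variable is consistently replaced by a possibly empty word. These languages have been studied in Gold's [9] model of learning in the limit and, beginning with Nessel and Lange [15], systematically in Angluin's [3] model of learning with queries.

Lange and Zilles [12] introduced *extra* queries, which may name languages outside the target class. We are concerned with the following type.

**Extra restricted superset queries.** The learner names a language $L'$ from an indexable class fixed in advance. It is told whether $L'$ contains the target language, and receives no further information.

According to Theorem 15 in [12], an indexable class is learnable with such queries iff it is conservatively learnable from positive data. According to Theorem 11 there, the $k$-variable erasing pattern languages are learnable in this way for every $k$. Theorem 13 and the remarks following it give polynomial query bounds for regular, non-cross, 1-variable, and 2-variable patterns. For $k\ge3$, the existence of polynomial bounds is left open, both for all $k$-variable patterns and for the constant-free ones.

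Later work has mainly addressed learnability and decidability. Reidenbach [17, 18] proved that the constant-free erasing pattern languages are learnable from positive data over three or more letters, but not over two, and that the full class is not learnable over two, three, or four letters. Inclusion of erasing pattern languages is undecidable (Jiang *et al.* [11]), even over a fixed alphabet (Freydenberger and Reidenbach [6]) and with a bounded number of variables (Bremer and Freydenberger [4]). Gao [7] studied teaching sets for patterns of bounded variable frequency. To our knowledge, the question of Lange and Zilles has remained open.

The table below displays our results. Here $\sigma\ge3$ is the size of the alphabet, $n$ is the length of the target pattern, and $\kappa$ is an absolute constant.

| Type of patterns | Queries according to [12] | Queries according to this paper |
|---|---|---|
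| constant-free, $k$-variable | polynomial for $k\le2$, otherwise open | $\Theta(n\log k)$ for $2\le k\le n/3$ |
| all constant-free | polynomial for the non-cross subclass | $\Theta(n\log n)$ |
| $k$-variable, $k<\sigma$ | polynomial for $k\le2$, otherwise open | $\Theta(n)$ |
| $k$-variable, $k\ge 11\sigma+\kappa$ | finitely many, polynomial bound open | no computable bound |

The last row is our main result. Together with the third row, it shows that the least $k$ for which polynomial learning fails is of order $\sigma$. The same holds for the least $k$ for which every computable bound fails.

We do not determine the behaviour for $\sigma\le k<11\sigma+\kappa$. As in [12], complexity means the number of queries, and no bound on the computation between queries is claimed.

The upper bounds combine the marker technique of Jiang *et al.* [11] and Reidenbach's [18] use of a third letter with a rank argument. The latter lets certain letters play the role of unused letters although they occur in the pattern.

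The lower bound borrows from [4, 6, 11] the idea of selector variables that point to errors in an encoded computation. It also shifts constants within a word, a source of ambiguity exploited by Reidenbach [18] and, for equal-length relational patterns, by Mousawi and Zilles [14]. Undecidability of inclusion alone only shows that separating words can be long. This is no obstacle here, since one query can examine arbitrarily many words. We therefore construct a short pattern whose language has a huge number of proper sublanguages with boundedly many variables, no two of which omit the same word.

## 2 Preliminaries

Throughout, $\Sigma$ is a finite alphabet of size $\sigma\ge3$, and $a,b,c$ are distinct letters. $\mathcal X$ is an infinite set of variables. Constants hidden in asymptotic bounds on query numbers may depend on $\Sigma$, but not on $k$ or $n$. Logarithms are binary.

A *pattern* is a string over $\Sigma\cup\mathcal X$. For convenience we admit the empty pattern. A pattern is *constant-free* if it belongs to $\mathcal X^*$, and it is a *$k$-variable pattern* if it contains at most $k$ distinct variables.

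A *substitution* is a morphism that fixes the constants and maps variables into $\Sigma^*$. The set of images of $p$ under substitutions is the *erasing pattern language* $L_\varepsilon(p)$. Deleting all variables from $p$ gives its *skeleton*, which is the unique shortest word in $L_\varepsilon(p)$.

A *variable morphism* fixes the constants and maps variables into $\mathcal X^*$. If $\varphi(q)=p$ for such a morphism, then $L_\varepsilon(p)\subseteq L_\varepsilon(q)$. Whether such a $\varphi$ exists can be decided by a finite search.

We call $p$ *reduced* if every variable morphism $\varphi$ with $\varphi(p)=p$ is the identity on the variables of $p$. By comparison of lengths, any other morphism fixing $p$ must erase a variable. Deleting the erased variables from $p$ gives a shorter pattern $p'$ with $\varphi(p')=p$, and hence with the same language. So every pattern can effectively be turned into an equivalent reduced one by deleting variables.

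A *query learner* asks finitely many queries and then returns a single hypothesis, which must describe the target language $L$. Below, all queries are extra restricted superset queries. Our learners query only co-finite languages and erasing pattern languages, which together form an indexable class. To *probe* a finite set $A$ means to query $\Sigma^*\setminus A$. The answer reveals whether $A\cap L$ is empty.

If $M$ learns the languages of some set of patterns, then $Q_M(n)$ denotes its largest number of queries on a target generated by a pattern of length at most $n$ from that set.

## 3 Strength of learners with extra queries

### 3.1 Spare letters and characteristic words

Let $p$ have the skeleton $v_1\cdots v_l$, where $v_i\in\Sigma$. For $1\le i\le l$, let $p[i]\in\mathcal X^*$ be the string of all variable occurrences to the left of the $i$-th constant. Let $p[l+1]$ be the string of all variable occurrences in $p$. For $\Delta\subseteq\Sigma$, put
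$$I_\Delta=\{i\le l\mid v_i\notin\Delta\}\cup\{l+1\}.$$

A *weight* is a map $\omega:\mathcal X^*\to\mathbb Q$ with $\omega(\xi\xi')=\omega(\xi)+\omega(\xi')$. We say that $\Delta$ is *spare* for $p$ if every weight that vanishes on $p[i]$ for all $i\in I_\Delta$ vanishes on $p[i]$ for all $i$. Equivalently, the Parikh vectors of the $p[i]$ with $i\in I_\Delta$ span those of all $p[i]$. This property is decidable and passes to subsets of $\Delta$. The letters not occurring in $p$ always form a spare set.

**Lemma 1.**

*(i) If $\Delta$ is spare for $p$ and $\varphi$ is a variable morphism, then $\Delta$ is spare for $\varphi(p)$.*

*(ii) Every pattern with fewer than $\sigma$ variables has a spare set of size two.*

*(iii) Let $p$ and $q$ have the same skeleton, and let $g,h$ be substitutions with $h(q)=g(p)$. If $g$ maps the variables of $p$ into $\Delta^*$, then $|h(q[i])|=|g(p[i])|$ for all $i\in I_\Delta$.*

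*Proof.* For *(i)*, note that $\varphi(p)[i]=\varphi(p[i])$, and that $\omega\circ\varphi$ is a weight whenever $\omega$ is.

For *(ii)*, we may assume that $p$ contains a variable. Then the Parikh vector of $p[l+1]$ is nonzero, and all the Parikh vectors together span a space of dimension at most $\sigma-1$. Complete the vector of $p[l+1]$ to a basis by the vectors of at most $\sigma-2$ further strings $p[i]$. The letters different from the corresponding $v_i$ form a spare set.

For *(iii)*, the letters outside $\Delta$ in $g(p)$ are exactly the constants of $p$ outside $\Delta$. The pattern $q$ has equally many such constants, so under $h$ they occupy the same positions. The position of the $i$-th constant is $|g(p[i])|+i$ under $g$ and $|h(q[i])|+i$ under $h$. For $i=l+1$, compare total lengths. □

Next, we show that three words suffice to certify an inclusion. Let $\Delta$ be any two-letter set, written as $\{a,b\}$. Let $p$ have variables $x_1,\dots,x_k$ and a skeleton of length $l$. For $m\ge1$, define
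$$g_m(x_j)=\prod_{r=1}^{m} a\,b^{\,l+(j-1)m+r}\,a .$$
The $m$ displayed factors are the *markers* of $x_j$ (cf. [11]). Let $g_a$ map every variable to $a$, and let $g_b$ map every variable to $b$. Put
$$T(p,m,\Delta)=\{g_m(p),\ g_a(p),\ g_b(p)\}.$$

**Lemma 2.** *Let $p$ and $q$ have the same skeleton, let $|q|\le m$, and let $\Delta=\{a,b\}$ be spare for $q$. If $T(p,m,\Delta)\subseteq L_\varepsilon(q)$, then $\varphi(q)=p$ for some variable morphism $\varphi$.*

*Proof.* Let $h(q)=g_m(p)=w$. A maximal run of $b$'s in $w$ either is the run of a substituted marker or consists of at most $l$ constants. Hence markers occur in $w$ only where $g_m$ has placed them, and these occurrences are pairwise disjoint.

There are at most $m-1$ boundaries between the $h$-images of consecutive symbols of $q$. Each cuts at most one marker occurrence. So for every $x_j$ we can choose a marker none of whose occurrences is cut.

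For a factor $w'$ of $w$, read the occurrences of chosen markers in $w'$ from left to right, and let $D(w')$ be the string of the corresponding variables. Define $\varphi(y)=D(h(y))$ for each variable $y$ of $q$.

Let $i\in I_\Delta$. By Lemma 1*(iii)*, the prefixes of $q$ and $p$ in front of the $i$-th constant (the whole patterns, if $i=l+1$) are mapped to the same prefix of $w$. No chosen marker is cut, so applying $D$ gives
$$\varphi(q[i])=p[i]\qquad(i\in I_\Delta).\tag{1}$$

Now let $h_a(q)=g_a(p)$. By Lemma 1*(iii)*, $|h_a(q[i])|=|p[i]|$ for all $i\in I_{\{a\}}$, and $I_{\{a\}}\supseteq I_\Delta$. Thus the weight $\xi\mapsto|\varphi(\xi)|-|h_a(\xi)|$ vanishes on $q[i]$ for $i\in I_\Delta$. As $\Delta$ is spare, it vanishes on every $q[i]$. Consequently, $|\varphi(q[i])|=|p[i]|$ for all $i\in I_{\{a\}}$.

The same argument applies to $I_{\{b\}}$, and these two sets cover all indices. By (1), both $\varphi(q[i])$ and $p[i]$ are prefixes of $p[l+1]$. Hence they are equal for all $i$, which means $\varphi(q)=p$. □

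The following theorem is an immediate consequence. It extends the criterion of Ohlebusch and Ukkonen [16], which requires two letters that occur in neither pattern.

**Theorem 1.** *Let $p$ and $q$ have the same skeleton, and let $q$ have a spare set of size two. Then $L_\varepsilon(p)\subseteq L_\varepsilon(q)$ iff $\varphi(q)=p$ for some variable morphism $\varphi$.*

In particular, a reduced pattern $q$ with a spare set of size two is a shortest pattern for its language. Indeed, if $L_\varepsilon(p)=L_\varepsilon(q)$, then Theorem 1 and Lemma 1*(i)* give morphisms with $\varphi(q)=p$ and $\psi(p)=q$. Since $\psi\circ\varphi$ is the identity on the variables of $q$, the morphism $\varphi$ erases nothing. So in this section it is immaterial whether minimal descriptions are taken within the target class or among all patterns.

A learner must also rule out competitors of unbounded length. This is the purpose of the next lemma, whose first assertion adapts Reidenbach's [18] argument for constant-free patterns.

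**Lemma 3.** *In each of the following cases one can compute a set $T\subseteq L_\varepsilon(p)$ of the stated size with the following property. If $q$ is a pattern of the stated kind, $q$ has the same skeleton as $p$, and $T\subseteq L_\varepsilon(q)\subseteq L_\varepsilon(p)$, then $L_\varepsilon(q)=L_\varepsilon(p)$.*

*(i) $p$ is reduced and has a spare set of size three, $q$ is arbitrary, and $|T|\le|p|$.*

*(ii) $p$ has a spare set of size two, $q$ is a $k$-variable pattern for a given $k$, and $|T|\le3(k+1)$.*

*Proof.* In both cases, Theorem 1 provides a variable morphism $\psi$ with $\psi(p)=q$.

*(i)* Let $\{a,b,c\}$ be spare for $p$, and let $m=|p|$. For each variable $x$ of $p$, let $g^x$ map $x$ to $c$ and every other variable $y$ to $g_m(y)$. Let $T$ consist of the words $g^x(p)$.

Fix $x$, let $\theta(q)=g^x(p)$, and put $h=\theta\circ\psi$. Then $h(p)=g^x(p)$. By Lemma 1*(iii)* and spareness, $|h(p[i])|=|g^x(p[i])|$ for all $i$. So both substitutions put all constants at the same positions. Deleting these positions gives $h(p[i])=g^x(p[i])$ for all $i$.

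Apply the decoding from the proof of Lemma 2 to the equation $h(p[l+1])=g^x(p[l+1])$. The single letter $c$, which cannot be cut, serves as the chosen marker of $x$. The resulting morphism $\varphi(y)=D(h(y))$ fixes every $p[i]$, and hence fixes $p$. As $p$ is reduced, $\varphi$ is the identity. Therefore $h(x)$ contains exactly one $c$, and $h(y)$ contains none for $y\ne x$.

It follows that some variable $z_x$ occurs exactly once in $\psi(x)$ and in no $\psi(y)$ with $y\neq x$. This holds for every $x$. The morphism that maps each $z_x$ to $x$ and erases all other variables sends $q$ to $p$. Thus $L_\varepsilon(p)\subseteq L_\varepsilon(q)$.

*(ii)* Let $\Delta$ be a spare pair for $p$. Put $\ell_0=1$, and for $j=0,\dots,k$ let
$$T_j=T(p,\ l+k\ell_j,\ \Delta),\qquad \ell_{j+1}=\max\bigl(\{\ell_j\}\cup\{|w|\mid w\in T_j\}\bigr).$$
Let $T=T_0\cup\dots\cup T_k$.

The $k+1$ intervals $(\ell_j,\ell_{j+1}]$ are pairwise disjoint. So there is a $j$ such that no variable of $q$ has its number of occurrences in $(\ell_j,\ell_{j+1}]$. Obtain $q'$ from $q$ by deleting all variables with more than $\ell_{j+1}$ occurrences. These variables are erased whenever $q$ generates a word of $T_j$, so $T_j\subseteq L_\varepsilon(q')$. Moreover, $|q'|\le l+k\ell_j$, and $\Delta$ is spare for $q'$ by Lemma 1*(i)*. Lemma 2 yields $L_\varepsilon(p)\subseteq L_\varepsilon(q')\subseteq L_\varepsilon(q)$. □

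### 3.2 Learning with few queries

Small characteristic sets permit a halving strategy. Hegedűs [10] proved bounds in the same spirit for membership queries.

**Lemma 4.** *Let $N\geq1$ recursive languages be given. Suppose that each language $L$ among them comes with a set $T_L\subseteq L$ of at most $d\ge1$ words, such that $T_L\subseteq L'$ implies $L\subseteq L'$ for every given $L'$. Then at most $4d\ln N$ probes suffice to select one of the languages, in such a way that the target is selected whenever it is among them.*

*Proof.* The sets $T_L$ allow us to recognize and remove duplicates. Let $W$ be their union. Let $V$ be the set of candidates consistent with the answers so far, and assume $r=|V|\ge2$. We find a probe for which either answer eliminates at least $r/(4d)$ candidates.

Call $w\in W$ *light* if it belongs to fewer than $r/(4d)$ members of $V$, and *heavy* if it is missing from fewer than $r/(4d)$ members. If some word is neither, probe that word.

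Otherwise, let $H$ consist of the members of $V$ that contain no light word. If $H\neq\emptyset$, choose $L\in H$ maximal under inclusion. All words of $T_L$ are heavy, so at most $r/4$ members of $V$ fail to contain $T_L$. By maximality, every other member of $H$ fails to contain $T_L$. Hence $|H|\le r/4+1\le3r/4$.

So at least $r/4$ candidates contain a light word. Collect light words one by one until at least $r/4$ candidates meet the collected set. At that moment, at most $r/4+r/(4d)\le r/2$ candidates meet it. Probe this set.

Either answer to each probe leaves a candidate, and after $t$ probes at most $N\exp(-t/(4d))$ candidates remain. The bound follows. □

**Theorem 2.**

*(i) The languages of all patterns with a spare set of size three are learnable by a single learner that asks $O(n\log(k+2))$ queries if the target is generated by such a pattern of length $n$ with $k$ variables. This covers all constant-free patterns.*

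*(ii) For $k<\sigma$, the $k$-variable erasing pattern languages are learnable with $O(n)$ queries.*

*Proof.* Call a pattern *admissible* if it is of the kind named in the assertion under consideration. By Lemma 1, admissible patterns have a spare pair and remain admissible when reduced. If $p$ has exactly $j$ variables, we assume that they are $x_1,\dots,x_j$ and put $\|p\|=|p|\log(\sigma+j)$. The learner works as follows.

1. Probe $\Sigma^0,\Sigma^1,\dots$ until some $\Sigma^l$ meets the target. Find the skeleton $v\in\Sigma^l$ by binary search. Set $B=1$.
2. Let $P_B$ be the set of admissible patterns $p$ with skeleton $v$ and $\|p\|\le B$. If it is empty, go to step 4. Otherwise, assign to each $p\in P_B$ the union of the sets $T(p,B,\Delta)$ over all pairs $\Delta\subseteq\Sigma$. Select a pattern $p$ by Lemma 4, and reduce it.
3. Query $L_\varepsilon(p)$, and probe each word of the set $T$ from the corresponding assertion of Lemma 3. If the target is contained in $L_\varepsilon(p)$ and contains $T$, return $p$ and stop.
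4. Double $B$ and go to step 2.

All patterns in $P_B$ have length at most $B$. So, by Lemma 2, the hypothesis of Lemma 4 holds with $d=3\binom{\sigma}{2}$. By Lemma 3, any returned hypothesis is correct. If the target is generated by an admissible pattern $q$, the learner stops at the latest in the first round with $B\ge\|q\|$.

Step 1 needs $O(|q|+1)$ queries. For each length and each number of variables, $P_B$ contains at most $2^B$ patterns, so $|P_B|\le(B+1)^22^B$. A round therefore needs $O(B)$ queries. Summing over the rounds gives $O(\|q\|+1)$ queries, which proves both assertions. □

These bounds are optimal up to constant factors.

**Theorem 3.**

*(i) Let $2\le k\le n/3$. Every learner $M$ for the constant-free $k$-variable erasing pattern languages satisfies $Q_M(n)\ge \frac n8\log k$. Hence $\Omega(n\log n)$ queries are needed for all constant-free patterns.*

*(ii) For every $k$, learning the $k$-variable erasing pattern languages needs $\Omega(n)$ queries.*

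*Proof.* With at most $Q$ binary answers, at most $2^Q$ targets can be distinguished. Assertion *(ii)* follows by considering the $\sigma^n$ words of length $n$ as patterns.

For *(i)*, let $f=\lfloor n/k\rfloor\ge3$. Consider the patterns $x_1^2\cdots x_k^2\,\pi_1\cdots\pi_{f-2}$, where each $\pi_i$ is a permutation of $x_1\cdots x_k$. Suppose two of them, $p$ and $q$, generate the same language. By Theorem 1, $\varphi(q)=p$ for some variable morphism $\varphi$.

Each variable occurs $f$ times in both patterns, so $|\varphi(x_1\cdots x_k)|=k$. Therefore $\varphi(x_1)^2\cdots\varphi(x_k)^2=x_1^2\cdots x_k^2$. The only nonempty squares occurring in the right-hand side are the $x_j^2$. Thus every $\varphi(x_j)$ has length one, $\varphi$ is the identity, and $p=q$.

So there are $(k!)^{f-2}$ different targets. Finally, $k!\ge k^{k/2}$ and $f-2\ge n/(4k)$. □

## 4 Weakness of learners with extra queries

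We now turn to patterns without spare letters. The first ingredient is a standard arithmetical encoding of computations (cf. Minsky [13], Conway [5]).

Let $F$ be a partial function on $\mathbb N$ that is undefined at $0$. Call $e$ *good* if the iteration $m_0=e$, $m_{i+1}=F(m_i)$ reaches $m_r=0$ for some $r\ge3$. In this case $m_0,\dots,m_r$ are pairwise distinct, and we put $N(e)=m_{r-1}$.

**Lemma 5.** *There are such a function $F$ and a finite set $\Gamma$ of patterns, both independent of $\sigma$, with the following properties.*

*(i) Each $\gamma\in\Gamma$ has the form $b\,a^{i}\xi\,b\,a^{j}\xi'\,b$, where $\xi$ and $\xi'$ are possibly empty products of cubes of variables.*

*(ii) The word $ba^mba^{m'}b$ belongs to $L_\varepsilon(\gamma)$ for some $\gamma\in\Gamma$ iff $F(m)$ is undefined or different from $m'$.*

*(iii) For every total computable $f$ there is a $C$ such that, for every $j$, the number $C\cdot3^j$ is good and $N(C\cdot 3^j)\ge f(j)$.*

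*Proof.* Fix a universal counter machine [13]. Started with $i$ and $j$ in its first two counters and zero in the others, it halts iff the $i$-th partial recursive function is defined at $j$, and then holds the value in a counter. Let its states be $0,\dots,K-1$, with initial state $0$. We may assume that it always makes at least two steps.

Encode the configuration with state $q$ and counter values $c_1,c_2,c_3,\dots$ by $K\cdot 2^{c_1}3^{c_2}5^{c_3}\cdots+q$. For $v\ge1$ and $0\le q<K$, define $F(Kv+q)$ by the instruction of state $q$:

- If it increments the counter with prime $\pi$ and enters state $q'$, the value is $K\pi v+q'$.
- If it decrements that counter and enters $q'$, or enters $q''$ when the counter is zero, the value is $Kv/\pi+q'$ if $\pi$ divides $v$, and $Kv+q''$ otherwise.
- If it is the halting instruction, the value is $0$.

Leave $F$ undefined below $K$. If $i$ is an index of $f$, then *(iii)* holds with $C=K2^i$, because a code is at least as large as each of its counter values.

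The complement of the graph of $F$ is first-order definable in $(\mathbb N,+)$. By the theorem of Ginsburg and Spanier [8], every such subset of $\mathbb N^2$ is a finite union of sets
$$\{(i_0,j_0)+\lambda_1(i_1,j_1)+\dots+\lambda_t(i_t,j_t)\mid\lambda_1,\dots,\lambda_t\in\mathbb N\}$$
with all entries in $\mathbb N$. After splitting according to the residues of $\lambda_1,\dots,\lambda_t$ modulo 3, we may assume that $i_1,j_1,\dots,i_t,j_t$ are multiples of 3. For each of the resulting sets, put
$$b\,a^{i_0}z_1^{i_1}\cdots z_t^{i_t}\;b\,a^{j_0}z_1^{j_1}\cdots z_t^{j_t}\;b$$
into $\Gamma$, using new variables each time. Then *(i)* holds. To generate $ba^mba^{m'}b$, all variables must receive words in $a^*$, which gives *(ii)*. □

The next theorem is the core of the lower bound.

**Theorem 4.** *There are an absolute constant $\kappa$ and a constant $C_\Sigma$ such that the following holds. For every good $e$, with $N=N(e)$, there are patterns $p,q_0,\dots,q_N$ with at most $11\sigma+\kappa$ variables each, such that $|p|\le C_\Sigma\, e$ and*

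*(i) every word of $L_\varepsilon(p)$ belongs to all but at most one of the languages $L_\varepsilon(q_u)$;*

*(ii) every $L_\varepsilon(q_u)$ is a proper subset of $L_\varepsilon(p)$.*

*Proof.* The patterns $q_u$ will differ from $p$ only in their treatment of one variable $s$. We arrange that a word of $L_\varepsilon(p)$ can be generated with $s$ erased, unless it encodes the iteration of $F$ on $e$ together with a decomposition of $N$ into two summands. The pattern $q_u$ will miss only the decomposition $u+(N-u)$.

**Tests.** The *data variables* are $s,t,x,y_1,y_2$. Put
$$\Lambda=t\,s^e\,t\,x\,t\,y_1y_2\,t\,t .$$
A *test* is a pair $(\gamma,\delta)$, where $\delta$ is a string of data variables and $\gamma$ is a pattern whose variables, if any, are used nowhere else. It *fires* under a substitution $h$ if $h(\delta)$ has a factor in $L_\varepsilon(\gamma)$. We use the following tests.

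- (A) $(d,\ t\,x\,y_1y_2)$ for each letter $d\in\Sigma\setminus\{a,b\}$.
- (B) $(aa,\ sts)$, $\ (ba,\ t)$, $\ (bb,\ t)$, and $(b,\ y_1y_2)$.
- (C) $(\gamma,\Lambda)$ for each $\gamma\in\Gamma$.

Enumerate them as $(\gamma_i,\delta_i)$ for $1\le i\le\mu$, where $\mu=\sigma+2+|\Gamma|$.

Let $e=m_0,m_1,\dots,m_r=0$ be the iteration of $F$ on $e$. For $0\le u\le N$, define $h_u$ on the data variables by
$$s\mapsto a,\qquad t\mapsto b,\qquad x\mapsto a^{m_1}b\cdots b\,a^{m_{r-2}},\qquad y_1\mapsto a^u,\qquad y_2\mapsto a^{N-u}.$$

*Claim 1. If $h(s)=a$ and no test fires under $h$, then $h(y_1y_2)=a^N$. Conversely, no test fires under $h_u$.*

By (A), all data variables have values in $\{a,b\}^*$. By the first test in (B), $h(t)$ is nonempty and begins with $b$. The next two tests give $h(t)=b$, and the last gives $h(y_1y_2)\in a^*$. Thus
$$h(\Lambda)=b\,a^{n_0}b\,a^{n_1}b\cdots b\,a^{n_\rho}b,\qquad n_0=e,\quad n_{\rho-1}=|h(y_1y_2)|,\quad n_\rho=0 .$$
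By (C) and Lemma 5*(ii)*, $F(n_i)=n_{i+1}$ for all $i<\rho$. So this sequence is the iteration of $F$ on $e$, and $n_{\rho-1}=N$.

Under $h_u$, the tests (A) and (B) clearly do not fire. Suppose that $\theta(\gamma)$, for some $\gamma\in\Gamma$ and some substitution $\theta$, is a factor of $h_u(\Lambda)=ba^{m_0}b\cdots ba^{m_r}b$.

If $\theta(z)$ contains $b$ for a variable $z$ of $\gamma$, then $\theta(z)$ has a prefix $a^ib$ and a suffix $ba^j$. Its cube occurs in $\theta(\gamma)$ and contains $ba^{i+j}b$ at two different positions. This is impossible, since $m_0,\dots,m_r$ are distinct. Hence $\theta(\gamma)=ba^{m_i}ba^{m_{i+1}}b$ for some $i$, contrary to Lemma 5*(ii)*. This proves Claim 1.

**The patterns.** Put $\nu=2\sigma-1$. Let $w_1,\dots,w_\nu$ list the letters different from $a$ and the two-letter words beginning with $a$. Every word other than $\varepsilon$ and $a$ has some $w_j$ as a prefix.

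With new variables $s_1,\dots,s_\mu$ and $r_1,\dots,r_\nu$, put
$$S=s\,s_1\cdots s_\mu,\qquad X_j=S\,r_j\quad(1\le j\le\nu).$$
Each symbol $\diamond$ below stands for a new variable that occurs only at that place. Define the following *blocks*:
$$
\begin{aligned}
C_1&=X_1\,w_1\diamond,\\
C_j&=\diamond\,X_{j-1}X_j\,w_j\diamond &&(2\le j\le\nu),\\
C_{\nu+1}&=\diamond\,X_\nu\,S,\\
E_i&=\diamond\,s_i\diamond\gamma_i\diamond s\diamond\delta_i &&(1\le i\le\mu),\\
Y_1&=\diamond\,y_1,\qquad Y_2=\diamond\,y_2 .
\end{aligned}
$$
The pattern $p$ lists these blocks in the order given, separated by the constant word $\#=a\,c^{\nu+1}a$.

For $0\le u\le N$, let $q_u=\psi_u(p)$. Here $s',s''$ are new variables, and the variable morphism $\psi_u$ changes only three variables:
$$\psi_u(s)=s's'',\qquad\psi_u(y_1)=y_1(s')^{u+1},\qquad\psi_u(y_2)=y_2(s'')^{N-u+1}.$$
In particular, $L_\varepsilon(q_u)\subseteq L_\varepsilon(p)$.

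Only the $|\Gamma|$ copies of $s^e$ in $p$ depend on $e$, so $|p|\le C_\Sigma\, e$. If $\Gamma$ contains $\zeta$ variables in total, then each $q_u$ has
$$3\nu+5\mu+8+\zeta=11\sigma+\kappa$$
variables, where $\kappa=15+5|\Gamma|+\zeta$. The pattern $p$ has one variable fewer.

*Claim 2. Suppose that either $h(S)\notin\{\varepsilon,a\}$, or $h(S)=h(s)=a$ and some test fires under $h$. Then $h(p)=h'(p)$ for a substitution $h'$ with $h'(s)=\varepsilon$.*

We modify $h$ so that every block keeps its value. In both cases, all data variables are erased. In the blocks $E_i$, $Y_1$, and $Y_2$, each of $s_i$, $s$, $\delta_i$, $y_1$, $y_2$, as displayed, is directly preceded by a $\diamond$. Erasing such a piece can be compensated by appending its old value to that $\diamond$.

In the first case, $h(S)$ begins with some $w_j$. Erase all $s_i$ as well, and compensate as described. Now $S$ is erased. Put
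$$h'(r_i)=h(X_i)\quad(i<j),\qquad h'(r_i)=\varepsilon\quad(i\ge j).$$
Then $X_i$ keeps its value for $i<j$ and is erased for $i\ge j$. It remains to treat the blocks $C_i$.

- For $i<j$, the value of $C_i$ is unchanged.
- In $C_j$, the old value of the suffix $X_jw_j\diamond$ begins with $w_j$. So $w_j\diamond$ alone can generate it.
- For $i>j$, the factor $X_{i-1}X_i$ of $C_i$ (the factor $X_\nu S$, if $i=\nu+1$) is erased. Append its old value to the leading $\diamond$.

In the second case, $h$ erases $s_1,\dots,s_\mu$. Let test $i$ fire, and put $h'(s_i)=a$. Then $h'(S)=a$, so the blocks $C_j$ keep their values. The other blocks, except $E_i$, are compensated as described.

The word $h(E_i)$ contains the letter $a=h(s)$ and, further to the right inside $h(\delta_i)$, a factor from $L_\varepsilon(\gamma_i)$. So it is generated by $\diamond\,a\diamond\gamma_i\diamond$. All variables in this expression occur in $E_i$ only, and the last $\diamond$ of $E_i$ can be erased. This proves Claim 2.

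**Verification of (i).** Let $w\in L_\varepsilon(p)$. If $p$ generates $w$ with $s$ erased, then every $q_u$ generates $w$ with $s'$ and $s''$ erased.

Otherwise, let $h(p)=w$. Since $h(s)\ne\varepsilon$, Claim 2 shows that $h(S)=h(s)=a$ and that no test fires. By Claim 1, $h(y_1)=a^{u_0}$ and $h(y_2)=a^{N-u_0}$ for some $u_0$.

- For $u<u_0$, substitute $s'\mapsto a$, $\ s''\mapsto\varepsilon$, and $y_1\mapsto a^{u_0-u-1}$.
- For $u>u_0$, substitute $s'\mapsto\varepsilon$, $\ s''\mapsto a$, and $y_2\mapsto a^{u-u_0-1}$.

With all other variables substituted as in $h$, the pattern $q_u$ generates $w$. Thus $w\in L_\varepsilon(q_u)$ for all $u\neq u_0$.

**Verification of (ii).** Fix $u$. For each $j$, choose a letter $d_j\in\{b,c\}$ that does not occur in $w_j$. Extend $h_u$ as follows. Map $r_j$ to $d_j^{\,\nu+1-j}$. In the blocks $E_i$ of the tests (B) and (C), map the two $\diamond$'s around the displayed $s$ to $c$. Erase all remaining variables.

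Let $W=h_u(p)$ and $U_j=a\,d_j^{\,\nu+1-j}$, and let $\bar\gamma_i$ be the skeleton of $\gamma_i$. The blocks have the following values.

| Block | Value under $h_u$ |
|---|---|
| $C_1$ | $U_1w_1$ |
| $C_j$ for $2\le j\le\nu$ | $U_{j-1}U_jw_j$ |
| $C_{\nu+1}$ | $U_\nu\, a$ |
| $E_i$ for a test (A) | $\gamma_i\,a\,h_u(\delta_i)$ |
| $E_i$ for a test (B) or (C) | $\bar\gamma_i\,cac\,h_u(\delta_i)$ |
| $Y_1$ and $Y_2$ | $a^u$ and $a^{N-u}$ |

*Claim 3. Every substitution $h$ with $h(p)=W$ satisfies $h(s)=a$, $|h(y_1)|\le u$, and $|h(y_2)|\le N-u$.*

No value in the table contains $c^{\nu+1}$. So $\#$ occurs in $W$ exactly as often as it is used as a separator in $p$. Therefore $h$ and $h_u$ agree on every block. The blocks $Y_1$ and $Y_2$ give the two inequalities.

Next, we show by induction that $h(X_j)=U_j$. The word $w_j$ avoids $d_j$ and differs from $a$, so it occurs in $U_jw_j$ only as a suffix. For $j=1$, this gives $h(X_1)=U_1$.

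Let $j\ge2$ and $h(X_{j-1})=U_{j-1}$. In $h(C_j)$, the constant factor $w_j$ is then preceded by at least $|U_{j-1}|$ letters, so it is the suffix. For the leading $\diamond$ we obtain
$$h(\diamond)\,U_{j-1}\,h(X_j)=U_{j-1}U_j .$$
The only $a$'s on the right are the first letters of $U_{j-1}$ and $U_j$, and $|U_{j-1}|>|U_j|$. Hence $U_{j-1}$ occurs there only as a prefix, and $h(X_j)=U_j$. The same argument applied to $C_{\nu+1}$, with $a$ in place of $U_j$, gives $h(S)=a$.

Finally, we show that $h(\gamma_i)$ can occur only at the beginning of $h_u(E_i)$. For a test (A), the letter $\gamma_i$ occurs nowhere else in that word.

For a test (B) or (C), the word $h_u(E_i)$ contains exactly two $c$'s. The constants of $\gamma_i$ belong to $\{a,b\}$ and its variables occur in cubes, so $h(\gamma_i)$ contains no $c$. Moreover, $h(\gamma_i)\notin\{\varepsilon,a\}$. So it lies within $\bar\gamma_i$ or within $h_u(\delta_i)$. The latter is excluded by Claim 1. Since $|h(\gamma_i)|\ge|\bar\gamma_i|$, the occurrence starts at the first position.

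As $s_i$ precedes $\gamma_i$ in $E_i$, it follows that $h(s_i)=\varepsilon$ for all $i$. Together with $h(S)=a$, this proves Claim 3.

Now suppose that $\theta(q_u)=W$, and put $h=\theta\circ\psi_u$. By Claim 3, $\theta(s's'')=a$. If $\theta(s')=a$, then $|h(y_1)|\ge u+1$. If $\theta(s'')=a$, then $|h(y_2)|\ge N-u+1$. Both contradict Claim 3. Hence $W\in L_\varepsilon(p)\setminus L_\varepsilon(q_u)$. □

The main result now follows by an adversary argument.

**Theorem 5.** *Let $k\ge11\sigma+\kappa$, and let $M$ learn the $k$-variable erasing pattern languages with extra restricted superset queries. Then, for every total computable function $f$, we have $Q_M(n)>f(n)$ for all sufficiently large $n$. This holds even if $M$ is not computable and may query arbitrary subsets of $\Sigma^*$.*

*Proof.* Let $e$ be good, take $p,q_0,\dots,q_N$ from Theorem 4, and run $M$ on the target $L_\varepsilon(p)$. Suppose that $M$ asks at most $N$ queries. For each query $L'$ answered with 'no', choose a word in $L_\varepsilon(p)\setminus L'$.

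Each chosen word is missing from at most one of the $N+1$ languages $L_\varepsilon(q_u)$. So some $L_\varepsilon(q_u)$ contains all chosen words, and every answer 'no' is truthful for it. Every answer 'yes' is truthful for it as well, since $L_\varepsilon(q_u)\subseteq L_\varepsilon(p)$. Thus $M$ returns the same hypothesis for two different targets, a contradiction. Consequently,
$$Q_M(n)>N(e)\qquad\text{whenever $e$ is good and } C_\Sigma\, e\le n .$$

We may assume that $f$ is non-decreasing. Apply Lemma 5*(iii)* to the function $j\mapsto f(4^j)$, obtaining a constant $C$. Given $n$, let $j=\lceil\log_4n\rceil$ and $e=C\cdot3^j$. For all sufficiently large $n$ we have $C_\Sigma\, e\le n$, and therefore
$$Q_M(n)>N(e)\ge f(4^j)\ge f(n).\qquad\square$$

The proof also applies if each answer 'no' comes with a counterexample. One simply takes the counterexamples as the chosen words.

## 5 Consequences for Gold-style learning

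A *text* for $L$ is an infinite sequence listing exactly the words of $L$. A machine learns a class from text if, on every text for every member, its hypotheses converge to a correct one [9]. It is *conservative* if it abandons a hypothesis only after seeing a word outside the hypothesized language.

Following Angluin [1], a *telltale* for $L$ with respect to a class is a finite set $T\subseteq L$ such that no member $L'$ of the class satisfies $T\subseteq L'\subsetneq L$.

Recall that an indexable class is conservatively learnable from text iff it is learnable with extra restricted superset queries [12, Theorem 15]. Both our upper and our lower bounds have counterparts on the side of learning from text.

**Theorem 6.**

*(i) The languages of all patterns with a spare set of size three are conservatively learnable from text.*

*(ii) For $k<\sigma$, every $k$-variable erasing pattern language has a telltale of at most $3k+4$ words with respect to the $k$-variable class.*

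*(iii) Let $k\ge11\sigma+\kappa$, and let $f$ be a total computable function. For all sufficiently large $n$, there is a $k$-variable pattern $p$ with $|p|\le n$ such that every telltale for $L_\varepsilon(p)$ with respect to the $k$-variable class has more than $f(n)$ words. On every text for $L_\varepsilon(p)$, every conservative learner for this class reads more than $f(n)$ distinct words before its first correct hypothesis.*

*Proof.* Since spareness is decidable, the class in *(i)* is indexable. So *(i)* follows from Theorem 2 and the equivalence just recalled.

For *(ii)*, apply Lemma 1*(ii)* and add the skeleton of $p$ to the set from Lemma 3*(ii)*. Any pattern whose language lies within $L_\varepsilon(p)$ and contains this word has the same skeleton as $p$.

For *(iii)*, choose $e$ as in the proof of Theorem 5, and take $p,q_0,\dots,q_N$ from Theorem 4. Any set of at most $N$ words of $L_\varepsilon(p)$ is contained in one of the proper sublanguages $L_\varepsilon(q_u)$, so it is not a telltale.

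Suppose a conservative learner hypothesizes $L_\varepsilon(p)$ after reading only the words of such a set. Continue its input to a text for $L_\varepsilon(q_u)$. The learner never sees a word outside $L_\varepsilon(p)$, so it keeps a wrong hypothesis forever. □

Assertion *(i)* contains Reidenbach's [18] positive result on constant-free patterns over at least three letters as a special case. Assertions *(ii)* and *(iii)* show that, as $k$ grows from $\sigma-1$ to $11\sigma+\kappa$, the size of the smallest telltales passes from a constant to a quantity without any computable bound in the pattern length.
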